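# First-Order Optimal Information-Theoretic Bounds for Empirical Weighted Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical weighted risk minimization (EWRM) trains a model on source and target samples that carry different weights. Jose and Simeone bounded its transfer generalization gap and excess risk using an $(\alpha_1,\alpha_2)$-Jensen-Shannon (JS) divergence and a weighted average of two individual-sample mutual information terms, one per domain. For bounded losses, this work determines to first order the best bounds in these three quantities. We show that $(i)$ the average of the two information terms can be replaced by their minimum; and $(ii)$ the resulting bounds are attained, including their constants. The improvement rests on a law valid for arbitrary model classes: when the shift and the information about the heavier samples are small, EWRM overfits each sample in proportion to its weight. We also show that target information alone controls the gap, for all tie-breaking rules, exactly when each target sample weighs more than each source sample.

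## I. Introduction

A transfer learner has samples from a source domain and from a target domain, and is tested on the target. EWRM minimizes a convex combination of the two empirical losses [2]. Its *transfer generalization gap* is the amount by which the target population loss exceeds this weighted training loss.

Wu *et al.* [4] bounded the average gap by combining the individual-sample method of Bu *et al.* [3] with the Kullback-Leibler (KL) divergence between the domains. Jose and Simeone [1] replaced the KL divergence by the $(\alpha_1,\alpha_2)$-JS family, which can remain finite when the supports differ. Later bounds under distribution mismatch use rate-distortion functions [5] and auxiliary distributions [6]. Recent refinements for a single domain are reviewed in [7].

The individual-sample bounds in these works charge each sample for the information that the output carries about it. They hold for every algorithm. In the excess risk bound of [1], the optimality of EWRM is used only to compare its training loss with that of the best model. We ask how much more this optimality implies.

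### A. Contributions

We show that optimality ties the two domains together. First, if the target samples are the heavier ones, the source information can be omitted at every sample size, even when it is infinite (Theorem III.1). Section IV shows that the condition on the weights is necessary.

Second, the overfitting of a source sample and that of a target sample are, to first order, in the ratio of their weights (Theorem III.2). For smooth parametric models, such a relation follows from the classical expansion behind information criteria for weighted likelihood [8]. Here no smoothness, convexity or capacity assumption is made.

Third, this law gives bounds involving only the smaller of the two normalized information terms (Theorem III.3). We construct problems that attain them (Theorem III.5). Apart from Theorem III.1, these are first-order statements for fixed weights and sample proportions. We do not claim that the remainder is optimal, and we do not treat unbounded losses.

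Several ideas in the proofs have precedents. Our exchange and resampling arguments are related to [9] and [10]. Lemma B.2 is a Sudakov-type bound for a fixed law of the output, a viewpoint due to Fernique and developed in [11]. Its proof uses noisy observations, as in stochastic localization [12]. The Gaussian replacement step is Lindeberg's method [13].

## II. Problem Formulation

Fix $\beta,\gamma\in(0,1)$. The data $Z^M$ consist of $\beta M$ samples from the source law $P_S$ and $(1-\beta)M$ samples from the target law $P_T$, all independent. Define

$$a_S=\frac{\gamma}{\beta},\qquad a_T=\frac{1-\gamma}{1-\beta},\qquad \Sigma=\beta a_S^2+(1-\beta)a_T^2 .$$

A sample index $i$ used in place of $S$ or $T$ refers to the domain of $Z_i$. EWRM outputs a minimizer $W$ of

$$L_t(w|Z^M)=\frac1M\sum_{i=1}^M a_i\,l(w,Z_i).$$

**Assumption II.1.** The loss $l:\mathcal W\times\mathcal Z\to[0,1]$ is measurable on standard Borel spaces, and the minimum is attained. To make suprema measurable, $\{l(w,\cdot)\}$ is separable in the supremum norm, as holds for any countable class.

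Ties may be broken randomly and depending on the data. We take the rule to ignore the order of the samples within each domain. Then $I(W;Z_i)$ takes two values, $I_S$ and $I_T$. For other rules, our bounds hold with $I_S,I_T$ defined as domain averages, by shuffling and convexity of mutual information in the channel. Logarithms are natural.

Let $L_j(w)=\mathbb E_{P_j}[l(w,Z)]$. The average transfer generalization gap and excess risk are

$$\Delta L^{\rm avg}=\mathbb E[L_T(W)-L_t(W|Z^M)],\qquad \Delta L^*=\mathbb E[L_T(W)]-\inf_w L_T(w).$$

The *overfitting* of sample $i$ is $g_i=\mathbb E[L_i(W)-l(W,Z_i)]$. Thus

$$\Delta L^{\rm avg}=\gamma g_S+(1-\gamma)g_T+\gamma\,\mathbb E[L_T(W)-L_S(W)].\tag{1}$$

## III. Optimal Bounds on the Average Transfer Generalization Gap

For $\alpha_1\in[0,1]$ and $\alpha_2\in(0,1)$, let $R=\alpha_1P_S+(1-\alpha_1)P_T$. The divergence of [1] is

$$D_{\rm JS}^{\alpha_1,\alpha_2}=\alpha_2D_{\rm KL}(P_T\|R)+(1-\alpha_2)D_{\rm KL}(P_S\|R).$$

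We normalize it as

$$d=\sqrt{D_{\rm JS}^{\alpha_1,\alpha_2}/(2\zeta)},\qquad \zeta=\alpha_2\alpha_1^2+(1-\alpha_2)(1-\alpha_1)^2 .$$

By Pinsker's inequality, the total variation distance $\tau$ between $P_S$ and $P_T$ satisfies $\tau\le d$. Since $\zeta\ge\alpha_2(1-\alpha_2)$, the bound of [1, Thm. III.1], with $\sigma=1/2$, is at least

$$\gamma\sqrt{d^2+I_S/2}+(1-\gamma)\sqrt{I_T/2}.\tag{2}$$

For $\alpha_1=0$, expression (2) is the bound of [4]. Our first result removes $I_S$.

**Theorem III.1.** *Under Assumption II.1, if $\gamma<\beta$, then EWRM satisfies*

$$\Delta L^{\rm avg}\le\sqrt{I_T/2}+2\gamma\tau .$$

*Proof:* See Appendix A.

To obtain the optimal coefficients, suppose that $\gamma\ne\beta$. Label the domains $+$ (heavier) and $-$ (lighter), so that $a_+>a_-$. The target is heavier exactly when $\gamma<\beta$. Set

$$\epsilon=d+\sqrt{I_+}+M^{-1/2},\qquad \omega(\epsilon)=\frac{\epsilon}{(\log(1/\epsilon))^{1/4}} .$$

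Note that $\omega(\epsilon)=o(\epsilon)$ and that $\epsilon$ does not involve $I_-$. Below, $K$ denotes a constant depending only on $\beta$ and $\gamma$.

**Theorem III.2.** *Under Assumption II.1, if $\gamma\neq\beta$ and $\epsilon\le1/2$, then EWRM satisfies*

$$\left|\frac{g_S}{a_S}-\frac{g_T}{a_T}\right|\le K\omega(\epsilon).$$

*Proof:* See Appendix B.

The proof splits the learned loss function into a part of low entropy and a small residual. The first part behaves like a Gaussian process, whose rotation invariance forces proportionality. The residual barely overfits the heavier samples, because $I_+$ is small. By optimality, it then barely overfits the lighter ones.

Either domain can therefore certify the overfitting of both. Define

$$B=\Sigma\,\min\left\{\frac{\sqrt{I_S/2}}{a_S},\ \frac{\sqrt{I_T/2}}{a_T}\right\}.\tag{3}$$

**Theorem III.3.** *Under the conditions of Theorem III.2,*

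$$\Delta L^{\rm avg}\le\sqrt{\gamma^2d^2+B^2}+K\omega(\epsilon).\tag{4}$$

*Proof:* See Appendix D.

For comparison, (2) is at least $\sqrt{\gamma^2d^2+\bar B^2}$, where $\bar B=\gamma\sqrt{I_S/2}+(1-\gamma)\sqrt{I_T/2}$. This is (3) with the minimum replaced by the average with weights $\beta a_S^2/\Sigma$ and $(1-\beta)a_T^2/\Sigma$.

No bound valid for all algorithms can imply (4). Indeed, an algorithm that ignores the target data and memorizes the source data has $B=0$ and can have a constant gap.

### A. Bound on the Average Transfer Excess Risk

For every $w$, we have $\mathbb E[L_t(W|Z^M)]\le\mathbb E[L_t(w|Z^M)]\le L_T(w)+\gamma\tau$. Hence $\Delta L^*\le\Delta L^{\rm avg}+\gamma\tau$, which gives the following.

**Corollary III.4.** *Under the conditions of Theorem III.1, $\Delta L^*\le\sqrt{I_T/2}+3\gamma\tau$. Under those of Theorem III.2,*

$$\Delta L^*\le\gamma d+\sqrt{\gamma^2d^2+B^2}+K\omega(\epsilon).\tag{5}$$

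### B. Matching Lower Bound

**Theorem III.5.** *Fix $\gamma\ne\beta$, $\alpha_1$, $\alpha_2$ and $t\ge0$. There is a sequence of problems with finite $\mathcal W$ and $\mathcal Z$ along which $0<B\to0$, $\epsilon=O(B)$, $d/B\to t$, the ratio of the two terms in (3) tends to one, and*

$$\Delta L^{\rm avg}=\sqrt{\gamma^2d^2+B^2}+o(B),\qquad \Delta L^*=\gamma d+\sqrt{\gamma^2d^2+B^2}+o(B).$$

*Proof:* See Appendix E.

In these problems, both $I_S$ and $I_T$ are asymptotically as small as the value of $B$ allows. Hence no bound that is nondecreasing in $D_{\rm JS}^{\alpha_1,\alpha_2}$, $I_S$ and $I_T$ has a smaller leading term than (4) or (5), at any fixed positive ratios of these quantities.

## IV. Examples

*Mean estimation.* As in [1], take $l(w,z)=(w-z)^2$, here on $[0,1]^2$, so that $W=M^{-1}\sum_i a_iZ_i$. Let $P_T$ be uniform on $\{0,1\}$, and let $P_S=(1-\tau)P_T+\tau\,{\rm Unif}(0,1)$ with $0<\tau<1$.

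For a source index $i$, with positive probability $Z_i\in(0,1)$ and $W-a_SZ_i/M$ lies in a fixed finite set. This event is null under $P_WP_S$. Thus $I_S=\infty$, and the bound of [1] is infinite for all $(\alpha_1,\alpha_2)$.

Let $\bar Z_T$ be the mean of the target samples. Data processing and $D_{\rm KL}\le\chi^2$ give $I_T\le\mathbb E(2\bar Z_T-1)^2=1/((1-\beta)M)$. For $\gamma<\beta$, Theorem III.1 therefore yields

$$\Delta L^{\rm avg}\le(2(1-\beta)M)^{-1/2}+2\gamma\tau.$$

*Memorization.* Let $\gamma\ge\beta$, and let $P_S=P_T$ be uniform on $N$ points. The models are the subsets $w$ of size $\beta M$, with loss $\mathbf 1\{z\notin w\}$, and one further model with constant loss $1-\gamma/2$.

If all samples are distinct, EWRM outputs the set of source samples. (When $\gamma=\beta$, we break ties in this way.) The samples fail to be distinct with probability $p\le M^2/N$. With $h_2$ the binary entropy, Fano's inequality gives

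$$I_T\le H(W\mid\text{source data})\le h_2(p)+p\log|\mathcal W|\to0\qquad(N\to\infty).$$

Meanwhile $d=0$, $\Delta L^{\rm avg}\to\gamma$ and $\Delta L^*\to\gamma/2$. So the condition $\gamma<\beta$ in Theorem III.1 is necessary, and $I_+$ cannot be replaced by $I_-$ in the definition of $\epsilon$.

## Appendix A: Proof of Theorem III.1

Let $\bar L=\gamma L_S+(1-\gamma)L_T$ and $G_w(z^M)=\bar L(w)-L_t(w|z^M)$. Put

$$V=\mathbb E\,G_W(Z^M)=\mathbb E\bar L(W)-\mathbb E\min_wL_t(w|Z^M)=\gamma g_S+(1-\gamma)g_T .$$

If $X^M$ has the law of $Z^M$ and is coupled with $W$ in any way, then $L_t(W|X^M)\ge\min_wL_t(w|X^M)$. Hence

$$\mathbb E\,G_W(X^M)\le V.\tag{6}$$

We may assume $\tau<1$. Write the common part of the two laws as $P_S\wedge P_T=(1-\tau)Q$. Given $(W,Z^M)$, draw independent *flags* $\xi_i\in\{0,1\}$ with means $\frac{d(P_S\wedge P_T)}{dP_i}(Z_i)$. In either domain, $\Pr[\xi_i=1]=1-\tau$, and $Z_i\sim Q$ given $\xi_i=1$.

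Take a lighter index $i$ and a heavier index $j$. *Exchanging* them means swapping $Z_i$ and $Z_j$ if $\xi_i=\xi_j=1$. This preserves the law of the flagged data, so (6) gives

$$(a_+-a_-)\,\mathbb E\big[\xi_i\xi_j\,(l(W,Z_j)-l(W,Z_i))\big]\le0 .$$

Since $\Pr[\xi_i\xi_j=0]\le2\tau$, we obtain

$$\mathbb E[l(W,Z_j)-l(W,Z_i)]\le2\tau.\tag{7}$$

For $\gamma<\beta$, we have $\Delta L^{\rm avg}=g_T+\gamma\,\mathbb E[l(W,Z_j)-l(W,Z_i)]$. Pinsker's inequality gives $g_T\le\sqrt{I_T/2}$, which completes the proof. ∎

## Appendix B: Proof of Theorem III.2

In Appendices B–D, implied constants depend only on $\beta$ and $\gamma$. By enlarging $K$, we may assume that $\epsilon$ is sufficiently small. Set

$$k=\tfrac18\log(1/\epsilon),\qquad \eta=\epsilon/\sqrt k .$$

Inequality (7) gives $g_-\le g_++3\tau$, and hence $V\le3\epsilon$.

We use the Bernstein form of the change of measure inequality [14]. If $|\phi-\mathbb E_\nu\phi|\le1$, then

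$$|\mathbb E_{\nu'}\phi-\mathbb E_\nu\phi|\le\sqrt{2\,{\rm Var}_\nu(\phi)\,D_{\rm KL}(\nu'\|\nu)}+D_{\rm KL}(\nu'\|\nu).\tag{8}$$

Apply (8) to $(\nu',\nu)=(P_T,R)$ and $(P_S,R)$. Multiply the results by $\alpha_2\alpha_1$ and $(1-\alpha_2)(1-\alpha_1)$, add them, and use Cauchy-Schwarz. For $\phi:\mathcal Z\to[0,1]$, this yields

$$|\mathbb E_{P_T}\phi-\mathbb E_{P_S}\phi|\le2d\sqrt{{\rm Var}_R(\phi)}+2d^2.\tag{9}$$

Next, suppose that $|U|\le2$ and that $\mathbb E[\xi_iU]$ is the same for all $i$ in one domain. Averaging the flags over that domain gives

$$\mathbb E[\xi_iU]=(1-\tau)\mathbb EU+O(\sqrt{\tau/M})=(1-\tau)\mathbb EU+O(\epsilon^{3/2}).\tag{10}$$

Finally, define $f_w(z)=\mathbb E_Q[l(w,Z)]-l(w,z)$ and $\bar l(z)=\mathbb E_{P_W}[l(W,z)]$. The first lemma shows that only the common part of the two laws matters.

**Lemma B.1.** *For every $i$, $g_i=\mathbb E[\xi_if_W(Z_i)]+O(\epsilon^{3/2})$.*

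*Proof:* Let $\psi(z)=\bar l(z)-\mathbb E[l(W,z)|Z_i=z]$, so that $g_i=\int\psi\,dP_i$. We first show that $\int_{\mathcal A}\psi\,dP_i\ge-O(\epsilon)$ for $\mathcal A=\{\psi<0\}$. We may assume $P_i(\mathcal A)>0$.

Redraw from $P_i(\cdot|\mathcal A)$ all samples of this domain that lie in $\mathcal A$. With $L_{\mathcal A}(w)=\mathbb E_{P_i}[l(w,Z)|\mathcal A]$, inequality (6) and symmetry give

$$\mathbb E\big[\mathbf 1_{\mathcal A}(Z_i)\,(L_{\mathcal A}(W)-l(W,Z_i))\big]\ge0 .$$

In the first term, averaging over the domain replaces $\mathbf 1_{\mathcal A}(Z_i)$ by $P_i(\mathcal A)$ with error $O(M^{-1/2})$. This proves the claim.

In particular, $g_S,g_T\ge-O(\epsilon)$. Since $V\le3\epsilon$, both are $O(\epsilon)$, and so $\int|\psi|\,dP_i=O(\epsilon)$.

Apply (9) to $|\psi|$ times the indicator of the set where the density of $P_i$ exceeds that of the other domain. On this set $R\le P_i$, so

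$$\int|\psi|\,d(P_i-P_S\wedge P_T)=O(\epsilon^{3/2}).$$

By (10), $\mathbb E[\xi_if_W(Z_i)]=\int\psi\,d(P_S\wedge P_T)+O(\epsilon^{3/2})$. The lemma follows. ∎

**Lemma B.2.** *There is a finite measurable partition of $\mathcal W$ into cells $c$, with functions $\mu_c:\mathcal Z\to[-1,1]$ and numbers $\rho_c$, such that:*

1. *$\mathbb E_Q\mu_c=0$, and $\|f_w-\mu_c\|^2_{L^2(Q)}\le\rho_c$ for all $w\in c$;*
2. *$\bar L$ varies by at most $\epsilon/k$ on each cell;*
3. *if $C$ is the cell of $W$, $h=(H(C)+1)/M$ and $\rho=\mathbb E\rho_C+\epsilon$, then*

$$\rho=O(\epsilon^{1/8}),\qquad h=O(\epsilon^{7/4}),\qquad h\rho=O(\eta^2).$$

*Proof:* See Appendix C.

Let $p$ be the law of $C$, and ignore cells with $p_c=0$. From now on, data sets include their flags. Define

$$A_c(Z^M)=\frac1M\sum_ia_i\xi_i\mu_c(Z_i).$$

The next lemma strengthens (6): the two parts $A_C$ and $G_W-A_C$ may be coupled with the data separately.

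**Lemma B.3.** *Let $C^*\sim p$ be coupled with $Z^M$ in any way. Let $X^M$ have the law of $Z^M$ and be coupled with $W$ in any way. Then*

$$\mathbb E\,A_{C^*}(Z^M)+\mathbb E\,(G_W-A_C)(X^M)\le V+O(\eta).\tag{11}$$

*Proof:* We use the following result of Klein and Rio [15, Thms. 1.1 and 1.2]. Let $F$ be a countable supremum of sums $\sum_is_i(Z_i)$, where the $Z_i$ are independent, the summands are centered and bounded by $\kappa$ in absolute value, and each sum has variance at most $\sigma^2$. With $v=\sigma^2+2\kappa\mathbb EF$,

$$\Pr[|F-\mathbb EF|\ge x]\le2\exp\big(-x^2/(2v+3\kappa x)\big).$$

Apply this to $F_c=\sup_{w\in c}(G_w-A_c)$, and write $\bar F_c=\mathbb EF_c$. The summands are

$$\frac{a_i}{M}\big[L_i(w)-l(w,Z_i)-\xi_i\mu_c(Z_i)\big].$$

When $\xi_i=1$, the bracket is within $\tau$ of $(f_w-\mu_c)(Z_i)$. Otherwise its absolute value is at most one. So we may take $\kappa=O(1/M)$ and $\sigma_c^2=O((\rho_c+\epsilon)/M)$. Moreover,

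$$A_c+F_c\le\sup_{w\in c}\bar L(w)-\min_wL_t(w|Z^M).\tag{12}$$

Taking expectations for fixed $c$ and averaging over $p$ gives $\sum_cp_c\bar F_c\le V+\epsilon/k$. Therefore $\sum_cp_cv_c=O(\rho/M)$.

By a union bound, there is a random variable $\Theta\ge0$ with $\Pr[\Theta>s]\le2e^{-s}$ such that, for all $c$ simultaneously,

$$|F_c-\bar F_c|\le\sqrt{2v_c(\Theta-\log p_c)}+3\kappa(\Theta-\log p_c).$$

For any coupling of $C^*\sim p$ with the data, Cauchy-Schwarz now gives

$$\mathbb E|F_{C^*}-\bar F_{C^*}|=O(\sqrt{h\rho}+h)=O(\eta).\tag{13}$$

By (12) and (13), $\mathbb EA_{C^*}+\sum_cp_c\bar F_c\le V+O(\eta)$. By (13) applied to $(C,X^M)$,

$$\mathbb E(G_W-A_C)(X^M)\le\mathbb EF_C(X^M)\le\sum_cp_c\bar F_c+O(\eta).$$

Adding the last two inequalities proves (11). ∎

Write $r=f_W-\mu_C$, $u_i=\mathbb E[\xi_i\mu_C(Z_i)]$ and $e_i=\mathbb E[\xi_ir(Z_i)]$. By Lemma B.1,

$$g_i=u_i+e_i+O(\epsilon^{3/2}).\tag{14}$$

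**The residual is negligible.** The flag $\xi_i$ is independent of $W$ given $Z_i$, so it adds no information. Under the product of the marginals of $W$ and $(Z_i,\xi_i)$, the variable $\xi_ir(Z_i)$ is centered and has variance at most $\rho$. Thus (8) gives

$$|e_+|=O(\sqrt{\rho I_+}+I_+)=O(\eta).$$

Taking $C^*=C$ in (11) yields

$$\mathbb E(G_W-A_C)(X^M)\le\mathbb E(G_W-A_C)(Z^M)+O(\eta).\tag{15}$$

Form $X^M$ by exchanging $\min\{\beta,1-\beta\}M$ disjoint pairs of a lighter index $i$ and a heavier index $j$. Each pair changes $G_W-A_C$ by

$$\frac{a_+-a_-}{M}\,\xi_i\xi_j\,(r(Z_i)-r(Z_j)).$$

By (15) and symmetry, $\mathbb E[\xi_i\xi_j(r(Z_i)-r(Z_j))]\le O(\eta)$. Applying (10) to both terms gives $e_-\le e_++O(\eta)$.

Alternatively, form $X^M$ by redrawing from $Q$ every lighter sample whose flag is one. Then (15) gives $e_-\ge-O(\eta)$. We conclude that

$$|e_S|+|e_T|=O(\eta).\tag{16}$$

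**The low-entropy part is proportional to the weights.** Use the inner product $\langle a,b\rangle=M^{-1}\sum_ia_ib_i$. Let $b$ be constant on each domain with $\|b\|=\|a\|$, so that $b_i=O(1)$. Let $A^b_c$ be $A_c$ with weights $b$. For $\theta=Mh^{1/3}$ and a real vector $\varphi$ indexed by the cells, define

$$\Phi_b(\varphi)=\frac1\theta\,\mathbb E\log\sum_cp_c\,e^{\theta(A^b_c+\varphi_c)}-\sum_cp_c\varphi_c .$$

We claim that, uniformly in $\varphi$,

$$|\Phi_a(\varphi)-\Phi_b(\varphi)|=O(h^{2/3}).\tag{17}$$

The vectors $(\xi_i\mu_c(Z_i))_c$ are centered, have entries in $[-1,1]$, and are i.i.d. across both domains. Replace them, one at a time, by independent centered Gaussian vectors with the same covariance.

Given the other vectors, the $i$th vector $U$ contributes $\theta^{-1}\Lambda(\theta b_i/M)$. Here $\Lambda(s)=\log\sum_c\pi_ce^{sU_c}$, for a probability vector $\pi$ independent of $U$. The expectations of $\Lambda'(0)$ and $\Lambda''(0)$ depend only on the mean and covariance of $U$.

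The derivative $\Lambda'''(s)$ is a third central moment under the tilted weights. Also $\Lambda(s)\ge s\bar U$, where $\bar U=\sum_c\pi_cU_c$. Hence

$$|\Lambda'''(s)|\le8\sum_c\pi_c|U_c|^3e^{s(U_c-\bar U)} .$$

For $s=O(1)$, the expectation of the right side is $O(1)$ for both choices of $U$. In the Gaussian case, this follows from Cauchy-Schwarz, since $U_c$ and $U_c-\bar U$ have variance at most four.

By Taylor's formula, all the replacements together cost $O(M\theta^{-1}(\theta/M)^3)=O(h^{2/3})$. The law of the resulting Gaussian sum depends on $b$ only through $\|b\|$. This proves (17).

The smooth function $\Phi_a$ is unchanged by adding a constant to $\varphi$. On the hyperplane $\sum_cp_c\varphi_c=0$, it is at least $\max_c\varphi_c$ minus a constant. It therefore has a minimizer $\varphi$. Given the data, draw $C^*$ with probabilities proportional to $p_ce^{\theta(A_c+\varphi_c)}$.

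The condition $\nabla\Phi_a(\varphi)=0$ says that $C^*\sim p$. Nonnegativity of the KL divergence between this conditional law and $p$ then gives $\Phi_a(\varphi)\le\mathbb EA_{C^*}$. On the other hand, keeping only the term $c=C$ gives $\Phi_b(\varphi)\ge\langle b,u\rangle-H(C)/\theta$.

Combine these bounds with (17), and use (11) with $X^M=Z^M$. Since $h^{2/3}=O(\epsilon^{7/6})$, we get

$$\langle b,u\rangle\le\mathbb EA_{C^*}+O(h^{2/3})\le\langle a,u\rangle+O(\eta).$$

Maximizing over $b$ shows that $\|a\|\|u\|\le\langle a,u\rangle+O(\eta)$. Also $\langle a,u\rangle\le O(\epsilon)$, by (11) with $C^*=C$ and $X^M$ independent of $W$. Therefore

$$\beta(1-\beta)(a_Tu_S-a_Su_T)^2=\|a\|^2\|u\|^2-\langle a,u\rangle^2=O(\epsilon\eta).$$

Since $\sqrt{\epsilon\eta}=O(\omega(\epsilon))$, the theorem follows from (14) and (16). ∎

## Appendix C: Proof of Lemma B.2

We observe $W$ through channels of increasing strength, and use (6) to find a good time to stop.

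For $1\le i\le M$, let $\lambda_i=\epsilon^{7/8}e^{ki/M}\le\epsilon^{3/4}\le1/2$. Given $W$, draw independent $Y_i$ with densities $1+\lambda_if_W$ with respect to $Q$. Put

$$m_i(z)=\mathbb E[f_W(z)|Y^{i-1}],\qquad \delta_i=\mathbb E\|f_W-m_i\|^2_{L^2(Q)},\qquad x_i=\lambda_i\delta_i .$$

The sequence $\delta_i$ is nonincreasing. Since $D_{\rm KL}\le\chi^2$, we have $I(W;Y_i|Y^{i-1})\le2\lambda_i^2\delta_i$.

Set $X_i=Y_i$ with probability $1/[2(1+\lambda_im_i(Y_i))]$, and otherwise draw $X_i$ afresh from $Q$. Given the past, $Y_i$ has density $1+\lambda_im_i$, so $X_i$ has law $Q$. Thus the $X_i$ are i.i.d. Using $\mathbb E_Qf_w=0$,

$$\mathbb Ef_W(X_i)=\frac12\,\mathbb E\!\int f_W\frac{1+\lambda_if_W}{1+\lambda_im_i}\,dQ=\frac{\lambda_i}2\,\mathbb E\!\int\frac{(f_W-m_i)^2}{1+\lambda_im_i}\,dQ\ge\frac{x_i}3 .$$

Independently with probability $\tau$, replace each $X_i$ by a fresh draw from $(P_i-P_S\wedge P_T)/\tau$. The resulting data have the law of $Z^M$. Hence (6) gives $(1-\tau)\sum_ia_ix_i\le3MV$, and so

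$$\sum_ix_i=O(M\epsilon).\tag{18}$$

Let $J_j=I(W;Y^{j-1})$ and $y_j=\sum_{i<j}e^{-k(j-i)/M}x_i$. The chain rule gives $J_j\le2\sum_{i<j}\lambda_ix_i=2\lambda_jy_j$, so $J_j\delta_j\le2x_jy_j$. Since $\sum_jy_j\le(M/k)\sum_ix_i$, Cauchy-Schwarz gives

$$\sum_j\sqrt{x_jy_j}\le\sqrt{M/k}\,\sum_ix_i.$$

Consequently, some $j>M/2$ satisfies

$$J_j\delta_j=O(M\epsilon^2/k),\qquad J_j=O(M\epsilon^{7/4}),\qquad\delta_j=O(\epsilon^{1/8}).\tag{19}$$

The last two bounds follow from (18), together with $\lambda_i\le\epsilon^{3/4}$ and $j\epsilon^{7/8}\delta_j\le\sum_ix_i$.

We now make the observation deterministic. The strong functional representation lemma [16] states that any pair $(W,Y)$ with finite mutual information $I$ can be realized as $Y=q(W,U)$, with $U$ independent of $W$ and $H(Y|U)\le I+\log_2(I+1)+4$, measured in bits.

Apply it to $Y^{j-1}$. By Markov's inequality, some value of $U$ gives a quantizer of $W$ with entropy $O(J_j+1)$ and mean squared error at most $3\delta_j$. Its centers $\mu$ are values of $m_j$, so they are centered under $Q$ and bounded by one.

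Keep finitely many cells of total probability at least $1-\epsilon$, and merge the rest of $\mathcal W$ into one cell with center zero. The mean squared error is now at most $\delta=3\delta_j+\epsilon$. Refine the cells, keeping their centers, according to the two bounded nonnegative integers

$$\big\lceil\|f_w-\mu\|_{L^2(Q)}^2/\delta\big\rceil,\qquad\big\lceil k(\bar L(w)-\inf\bar L)/\epsilon\big\rceil .$$

Let $\rho_c$ be $\delta$ times the first integer. Properties 1 and 2 then hold.

The two integers have means at most $2$ and $3k+1$, because $\mathbb E\bar L(W)-\inf\bar L\le V$. They therefore add $O(\log k)$ to the entropy. Using $1/M\le\epsilon^2$, we obtain $h=O(J_j/M+\epsilon^2\log k)$ and $\rho=O(\delta_j+\epsilon)$. Property 3 follows from (19). ∎

## Appendix D: Proof of Theorem III.3

Let $j$ be the domain attaining the minimum in (3). Then $I_j\le I_+\le\epsilon^2$. Put $v={\rm Var}_R(\bar l)$.

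By the law of total variance, $l(w,z)-\bar l(z)$ has second moment at most $1/4-v$ under $P_WR$. Under $P_WP_j$, it is centered and has second moment at most $1/4-v+\tau$. Its mean under the joint law of $W$ and a sample from domain $j$ is $-g_j$. Thus (8) gives

$$g_j\le\sqrt{(1-4v)I_j/2}+O(\epsilon^{3/2}).$$

By Theorem III.2,

$$\gamma g_S+(1-\gamma)g_T=\Sigma\,g_j/a_j+O(\omega(\epsilon))\le B\sqrt{1-4v}+O(\omega(\epsilon)).$$

By (9) applied to $\bar l$, the last term of (1) is at most $\gamma d\sqrt{4v}+2d^2$. Finally, Cauchy-Schwarz gives $B\sqrt{1-4v}+\gamma d\sqrt{4v}\le\sqrt{B^2+\gamma^2d^2}$. ∎

## Appendix E: Proof of Theorem III.5

For an integer $N\ge2$, set

$$B_0=\sqrt{\frac{\Sigma\log N}{2M}},\qquad\tau=tB_0,\qquad s=\frac{\gamma t}{\sqrt{1+\gamma^2t^2}} .$$

We let $M\to\infty$ and then $N\to\infty$. A diagonal sequence gives the theorem.

A sample is $Z=(Y,X_1,\dots,X_N)\in\{\pm1\}^{N+1}$. The mean of $Y$ is $-\tau$ in the source and $\tau$ in the target. Given $Y$, the $X_w$ are independent with mean $sY$ in both domains. A second-order expansion of the binary KL divergence gives $d=(1+o(1))\tau$.

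For $1\le w\le N$, let $l(w,Z)=(1+X_w)/2$. These models have identical population losses, and $L_T(w)-\bar L(w)=\gamma s\tau$. Their training losses are

$$L_t(w|Z^M)=\frac1{2M}\sum_ia_i(1+sY_i)+\frac1{2M}\sum_ia_i(X_{i,w}-sY_i).$$

The first term does not depend on $w$ and has mean $\bar L(1)$. The second terms, multiplied by $\sqrt M$, have bounded second moments and converge jointly to $N$ independent centered Gaussians of variance $\Sigma(1-s^2)/4$. The expected maximum of $N$ standard Gaussians is $(1+o(1))\sqrt{2\log N}$. Writing $\ell=\mathbb E\min_{1\le w\le N}L_t(w|Z^M)$, we obtain

$$L_T(1)-\ell=\big(\gamma st+\sqrt{1-s^2}+o(1)\big)B_0=\big(\sqrt{1+\gamma^2t^2}+o(1)\big)B_0 .$$

Now add a model $0$ with loss $l(0,Z)=\frac12+x-(\frac12-|x|)Y$, which lies in $[0,1]$ for $|x|\le1/2$. By continuity, we can choose $x$ so that

$$\bar L(0)=\ell+B_0(\log N)^{-1/4}.$$

Then $x=O(B_0)$, and

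$$L_T(0)=\bar L(0)-\gamma(1-2|x|)\tau=\ell-(\gamma t+o(1))B_0 .$$

By the Efron-Stein inequality, $L_t(0|Z^M)-\min_{w\ge1}L_t(w|Z^M)$ has variance $O(1/M)=O(B_0^2/\log N)$. Chebyshev's inequality then gives $\Pr[W=0]\to0$. Adding a model cannot increase the minimal training loss, so

$$\Delta L^{\rm avg}\ge\big(\sqrt{1+\gamma^2t^2}-o(1)\big)B_0,\qquad\Delta L^*\ge\big(\gamma t+\sqrt{1+\gamma^2t^2}-o(1)\big)B_0.\tag{20}$$

It remains to identify the information terms. Independence of the samples gives

$$\beta I_S+(1-\beta)I_T\le\frac{\log(N+1)}M=(2+o(1))\frac{B_0^2}{\Sigma}.\tag{21}$$

Thus $\epsilon=O(B_0)$. Comparing (20) with (4) shows that $B\ge(1-o(1))B_0$. Equivalently, $I_j\ge(2-o(1))a_j^2B_0^2/\Sigma^2$ in both domains.

These two lower bounds, averaged with weights $\beta$ and $1-\beta$, match (21). Both are therefore asymptotic equalities. Hence $B=(1+o(1))B_0$, and the ratio of the two terms in (3) tends to one. The claimed equalities follow from (4), (5) and (20). ∎
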